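# Minimax Rates for Kotlarski Deconvolution Using Bias Learning and Combining

Claude

*Autonomous unpublished manuscript*

## Abstract

Three agents that measure the same unknown quantities with independent errors reveal their error distributions through their disagreements. Equivalently, two noisy measurements of a random signal determine the distributions of the signal and both errors. Kotlarski proved this in 1967, and Li and Vuong gave convergence rates in 1998. Their upper bounds have since been improved, but to our knowledge the optimal rate has remained open.

We determine the minimax integrated squared risk, up to constant factors, for any number of agents whose characteristic functions decay polynomially with exponents greater than one. No symmetry is assumed. For two measurements with signal exponent $\beta$ and error exponent $\alpha$, the rate is

$$n^{-(2\beta-1)/(2\alpha+2\beta+\kappa)},\qquad \kappa=\max\{0,\min(1,\;2\alpha-2,\;2\alpha-2\beta+1)\},$$

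with $n$ replaced by $n\log n$ when $\max(\alpha,\beta)=3/2$. Thus unknown errors leave the rate unchanged exactly when $\beta\ge\alpha+1/2$. The estimator learns and removes the biases of many noisy Fourier statistics before combining them.

## 1 Introduction

Clocks are compared with other clocks, assays with other assays, and survey answers with later answers from the same people. Often no reference standard exists, so the errors must be studied through the disagreements among the sources. Variances are easy to obtain in this way. Whole distributions are harder, because the difference of two identically distributed errors is symmetric however skewed they are.

How accurately can the distributions be learned, and when does the missing reference slow learning down?

Consider $K\ge3$ agents reporting

$$Y_{i,r}=\theta_r+Z_{i,r},\qquad i=1,\dots,K,\quad r=1,\dots,n.$$

The errors are independent, and $Z_{i,r}$ has unknown density $f_i$ and characteristic function $\varphi_i$. The values $\theta_r$ are arbitrary, and the data are the differences $Y_{i,r}-Y_{K,r}$. The classical model of two measurements of an i.i.d. signal is the case $K=3$: add an agent that always reports zero, whose error is $-\theta_r$.

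Our setting follows that of Alamouti and Arjomandi [1], and one step of our estimator resembles their principle: learn the part of each source's bias that is predictable from observables, remove it, and combine the corrected sources. They use it to estimate $\theta_r$. We work in the frequency domain. The empirical characteristic function at a neighboring frequency is a biased estimate of the value at a target frequency. Because the errors are independent, this bias can be learned from other frequencies that are easier to estimate. Correcting and averaging the neighbors recovers values that lie far below the noise level of any single one.

The paper makes three contributions. First, it proves a lower bound by distorting the Fourier phases of all agents together. Second, it constructs an estimator that attains the bound. Third, it identifies when the rate for known errors remains attainable.

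## 2 Related Work

### 2.1 Deconvolution from Repeated Measurements

Kotlarski [2] proved identifiability. Li and Vuong [3] obtained uniform rates under two-sided decay conditions on the characteristic functions. Bonhomme and Robin [4] treated factor models, Comte and Kappus [5] improved the bounds for integrated squared risk, and Kurisu and Otsu [6] improved the uniform bounds. These works give upper bounds for estimators that integrate derivatives of log characteristic functions. We know of no matching lower bound.

Evdokimov and White [7] identify the error distributions through the difference of two measurements. Our low-frequency formula (5) belongs to this line of work and is not new.

### 2.2 Deconvolution with Additional Information

Optimal rates are known when the error distribution is given [8] or can be sampled directly [9]. For symmetric errors, Delaigle, Hall and Meister [10] showed that repeated measurements can perform as well as a known error distribution. In these settings the phase of the error's characteristic function is known or directly observable. Here it must be reconstructed.

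### 2.3 Phase Recovery and Combining

Recovering phases recursively from triple products is standard in bispectral imaging [11]. Aligning small blocks before comparing distant ones appears in group synchronization [12]. Our estimator draws on both ideas, and one of its steps resembles the correction principle of [1]. The proofs use no theorem from these three papers.

## 3 Theoretical Framework

### 3.1 Error Classes and Critical Frequencies

Write $\langle t\rangle=1+|t|$. Fix exponents $1<s_1\le\dots\le s_K$, a constant $B$, and an agent $i_0$. Constants in $\lesssim$ and $\asymp$ depend only on $K$, $B$ and the exponents.

**Definition 1 (Error Class).** The class $\mathcal F$ consists of all $(f_1,\dots,f_K)$ such that

$$B^{-1}\langle t\rangle^{-s_i}\le|\varphi_i(t)|\le B\langle t\rangle^{-s_i}\quad(t\in\mathbb R),\qquad \mathbb EZ_i^2\le B,\qquad \mathbb EZ_{i_0}=0.$$

The last condition fixes the common location, which differences cannot identify. Laplace errors have exponent 2, and gamma errors of shape $s$ have exponent $s$.

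On the hyperplane $\mathcal H=\{t\in\mathbb R^K:\sum_it_i=0\}$, put

$$\psi(t)=\mathbb Ee^{\mathrm i t\cdot Y}=\prod_i\varphi_i(t_i),\qquad w(t)=\prod_i\langle t_i\rangle^{s_i}.$$

Then $t\cdot Y$ depends only on the differences, and $|\psi|\asymp1/w$. Let $m(t)$ be the third largest of $|t_1|,\dots,|t_K|$.

**Definition 2 (Critical Frequencies).** Let $\gamma=2s_1+2s_2+\min(1,2s_3-2)$. Let $n_*=n\log n$ if $s_3=3/2$, and $n_*=n$ otherwise. Set

$$T_*=n_*^{1/\gamma},\qquad T_j=\min\{T_*,\;n^{1/(2s_1+2s_j)}\}.$$

For $T\ge1$ we also write

$$\Lambda_s(T)=1+\int_1^Tv^{2-2s}\,dv,\qquad V(T)=\frac{T^{2s_1+2s_2+1}}{\Lambda_{s_3}(T)}.$$

Thus $V(T)\asymp T^\gamma/\log(eT)$ if $s_3=3/2$, and $V(T)\asymp T^\gamma$ otherwise. In both cases $V(T_*)\asymp n$.

### 3.2 Performance Bounds

**Theorem 1 (Minimax Rate).** Let $B$ be sufficiently large in terms of the exponents. For each agent $j$ and all sufficiently large $n$,

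$$\inf_{\hat f_j}\sup_{\mathcal F}\mathbb E\|\hat f_j-f_j\|_2^2\;\asymp\;T_j^{1-2s_j}\;\asymp\;n_*^{-\frac{2s_j-1}{\gamma}}+n^{-\frac{2s_j-1}{2s_1+2s_j}}.$$

If $T_j\asymp T_*$, then also

$$\inf_{\hat f_j}\sup_{\mathcal F}\mathbb E\|\hat f_j-f_j\|_\infty\asymp T_*^{1-s_j}.$$

Both statements remain true if all errors are centered and agents with equal exponents are required to have the same distribution.

*Proof.* The upper bounds are Theorem 2 below. We prove the lower bounds here.

**Step 1: Distributions with perturbed phases.** Let $g(x)=(2/\pi)(1+x^2)^{-2}$. This density has variance 1 and characteristic function $(1+|t|)e^{-|t|}$. Put $\mu=\frac12\delta_0+\frac12g(x)\,dx$. The characteristic function of $\mu$ lies in $[\frac12,1]$, and $g*\mu\lesssim g$.

Let $T$ be large and $J=2(K-1)\ge4$. Consider vectors $h=(h_1,\dots,h_K)$ of smooth, real, odd functions supported in $T\le|t|\le2T$, whose derivatives of orders $0,\dots,J$ are bounded by a fixed constant. Let $u_i^h$ be the real function with Fourier transform $(1+t^2)^{-s_i/2}e^{\mathrm ih_i(t)}$, and set $f_i^h=u_i^h*\mu$.

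The function $u_i^0$ is a probability density, namely a gamma variance mixture of centered normal densities. Hence $f_i^0\ge\frac12u_i^0*g\gtrsim g$.

The Fourier transform of $u_i^h-u_i^0$ and its first four derivatives have $L^1$ norm $O(T^{1-s_i})$. Therefore $|u_i^h-u_i^0|\lesssim T^{1-s_i}g$, and the same bound holds for $|f_i^h-f_i^0|$. Since $s_i>1$, we have $f_i^h\gtrsim g$ for large $T$.

The perturbation changes neither the modulus of the Fourier transform nor its values near zero. Thus $f_i^h$ is a centered density with the same variance as $f_i^0$, and $f^h\in\mathcal F$ when $B$ is large.

**Step 2: A divergence bound.** For functions $v_1,\dots,v_K$, define

$$\Delta(v)(y)=\int v_K(x)\prod_{i<K}v_i(x+y_i)\,dx,\qquad y\in\mathbb R^{K-1}.$$

One observation has density $p^h=\Delta(f^h)=\Delta(u^h)*\Gamma$, where $\Gamma$ is the law of the differences of $K$ independent draws from $\mu$. The density $q=\Delta(g,\dots,g)$ satisfies

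$$q*\Gamma\lesssim q\lesssim p^h,\qquad q(y)\gtrsim(1+|y|^2)^{-J}.$$

For $F=\Delta(u^h)-\Delta(u^{h'})$, Cauchy–Schwarz gives $(F*\Gamma)^2\le((F^2/q)*\Gamma)(q*\Gamma)$. Consequently

$$\chi^2(p^h,p^{h'})\lesssim\int(1+|y|^2)^JF(y)^2\,dy.$$

Put $H(t)=\sum_i(h_i-h_i')(t_i)$, and use $t_1,\dots,t_{K-1}$ as coordinates on $\mathcal H$. The derivatives of $\prod_i(1+t_i^2)^{-s_i/2}$ up to order $J$ are $O(1/w)$. Plancherel's theorem and the product rule give

$$\chi^2(p^h,p^{h'})\lesssim\int_{\mathcal H}w(t)^{-2}\max_{|\nu|\le J}|\partial^\nu H(t)|^2\,dt.\tag{1}$$

We will use the standard testing inequality [13, Chapter 2]

$$\int\min(p^{\otimes n},p'^{\otimes n})\ge\tfrac12e^{-n\chi^2(p,p')}.\tag{2}$$

**Step 3: A common phase distortion.** Fix a nonzero smooth odd function $\zeta$, supported in $1\le|t|\le2$, with $0\le\zeta\le1$ on $[1,2]$. Take $h'=0$ and $h_i(t)=\zeta(t/T)$ for every $i$.

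The integrand in (1) vanishes unless $\max_i|t_i|\ge T$. The two coordinates of largest modulus sum to $O(m(t))$, so oddness gives $|H(t)|\lesssim\min(1,m(t)/T)$. Derivatives of positive order are $O(1/T)$. The maximum in (1) is therefore $O(\min(1,\langle m(t)\rangle^2/T^2))$.

Split the domain according to the indices $a,b,c$ of the three coordinates of largest modulus, in decreasing order. Then $|t_b|\ge|t_a|/(K-1)$. Integrating over all coordinates except $t_b$ bounds the contribution of this region by a constant times

$$\int_T^\infty t^{-2s_a-2s_b}\,dt\int_{\mathbb R}\langle v\rangle^{-2s_c}\min\Big(1,\frac{\langle v\rangle^2}{T^2}\Big)dv\;\lesssim\;T^{-1-2s_a-2s_b}\Lambda_{s_c}(T).$$

The function $s\mapsto T^{2s}\Lambda_s(T)$ is increasing. For a given set of three agents, the right side is thus largest when $c$ has the largest exponent. It is also nonincreasing in each exponent. Its maximum is attained at $(a,b,c)=(1,2,3)$, so

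$$\chi^2(p^h,p^0)\lesssim1/V(T).$$

By Plancherel, $\|f_j^h-f_j^0\|_2^2\gtrsim T^{1-2s_j}$. The characteristic function $\varphi_j^0$ of $f_j^0$ is positive, and

$$(f_j^h-f_j^0)(1/T)=\frac1\pi\int_T^{2T}\varphi_j^0(t)\big[\cos(t/T-\zeta(t/T))-\cos(t/T)\big]dt\gtrsim T^{1-s_j}.$$

Take $T=T_*$. By (2), no test distinguishes the two hypotheses with error tending to zero. The two minimax risks are therefore at least constant multiples of

$$T_*^{1-2s_j}\qquad\text{and}\qquad T_*^{1-s_j}.\tag{3}$$

**Step 4: Local phase distortions.** For each integer $k\in[T,2T-1]$, let $\zeta_k$ be the odd function that equals $\zeta(t-k+1)$ on $[k,k+1]$ and vanishes elsewhere on $[0,\infty)$. For a binary vector $\omega$, take $h_i=\sum_k\omega_k\zeta_k$ if $s_i=s_j$, and $h_i=0$ otherwise.

Suppose two vectors differ only at $k$. The integrand in (1) is then supported where $|t_i|\in[k,k+1]$ for some $i$ with $s_i=s_j$. Another coordinate must have modulus at least $T/(K-1)$, and the remaining coordinates integrate to a constant. Hence $\chi^2\lesssim T^{-2s_j-2s_1}$.

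On the band $[k,k+1]$, the function $\varphi_j$ takes one of two forms, determined by $\omega_k$. Their squared $L^2$ distance is $\gtrsim T^{-2s_j}$. Take $T=n^{1/(2s_1+2s_j)}$ and draw $\omega$ uniformly. By (2), applied with the other bits fixed, every estimator has expected squared error $\gtrsim T^{-2s_j}$ on each band. Summing over the bands, as in Assouad's method, gives a risk of order at least

$$n^{-(2s_j-1)/(2s_1+2s_j)}.\tag{4}$$

Bounds (3) and (4) prove the claim. All distributions used are centered, and agents with equal exponents share a distribution. ∎

**Corollary 1 (Two Repeated Measurements).** Observe $n$ independent copies of $(\theta+\varepsilon_1,\theta+\varepsilon_2)$, with $\theta,\varepsilon_1,\varepsilon_2$ independent and the errors centered. Impose the decay and second-moment bounds of Definition 1, with $B$ large, signal exponent $\beta>1$ and error exponent $\alpha>1$. The minimax integrated squared risk for the signal density has order

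$$n_*^{-(2\beta-1)/(2\alpha+2\beta+\kappa)},\qquad\kappa=\max\{0,\min(1,2\alpha-2,2\alpha-2\beta+1)\}.$$

Here $n_*=n\log n$ if $\max(\alpha,\beta)=3/2$, and $n_*=n$ otherwise. The result holds whether or not the errors are assumed identically distributed. The rate equals the rate for known errors if and only if $\beta\ge\alpha+1/2$.

*Proof.* Apply Theorem 1 to $-\theta,\varepsilon_1,\varepsilon_2$, sorted by exponent. With known errors, ordinary deconvolution with cutoff $T$ has risk $O(T^{2\alpha+1}/n+T^{1-2\beta})$. This gives the rate $n^{-(2\beta-1)/(2\alpha+2\beta)}$. Step 4 with only the signal perturbed has $\chi^2\lesssim T^{-2\alpha-2\beta}$ and gives the matching lower bound. ∎

## 4 Algorithm

### 4.1 Spectral Bias Learning and Combining

Let $\hat\psi(t)=n^{-1}\sum_re^{\mathrm it\cdot Y_r}$. For distinct agents $a,b,c$ and $x+y+z=0$, write $\psi_{abc}(x,y,z)=\varphi_a(x)\varphi_b(y)\varphi_c(z)$. We omit the subscript $123$.

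An estimate equal to zero is replaced by 1, except for the summands in (11). To *clip* an estimate of $z$ is to project it onto the disc about zero whose radius is the known upper bound for $|z|$. The symbol $\operatorname{Log}$ denotes the principal logarithm.

**Inputs:** The differences, the exponents, $B$, $i_0$, and a target agent $j$.

**Output:** A density estimate $\hat f_j$.

*Step 1: Learn the low frequencies.* For distinct $a,b,c$, use the disagreement $X=Y_a-Y_b$ as a covariate for the residual $Y_a-Y_c$. Independence gives

$$\frac{\varphi_a'(u)}{\varphi_a(u)}=\mathrm i\,\frac{\mathbb E[(Y_a-Y_c)e^{\mathrm iuX}]}{\mathbb Ee^{\mathrm iuX}}+\mathrm i\,\mathbb E(Y_c-Y_{i_0}).\tag{5}$$

On $[-1,1]$, the modulus of the denominator has a known lower bound $c_0>0$. Substitute sample averages, replacing the empirical denominator by 1 if its modulus is below $c_0/2$. Integrate from zero and exponentiate. This gives $\hat\varphi_a$ on $[-1,1]$ for every $a$.

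*Step 2: Extend $\hat\varphi_1$.* Negative frequencies are obtained by conjugation. For $t>1$, write $t=x+N$ with $x\in[0,1)$ and $N$ an integer, and put $u_k=x+k$. We have

$$r(u,v):=\frac{\varphi_1(u+v)}{\varphi_1(u)}=\frac{\psi(u+v,-u,-v)}{\psi(u,-u,0)\,\varphi_3(-v)}.$$

Let $\hat r$ be the right side with $\hat\psi$ and $\hat\varphi_3$ substituted.

(a) If $s_3>3/2$, take unit steps and use

$$P(t)=\hat\varphi_1(x)\prod_{k=0}^{N-1}\hat r(u_k,1).\tag{6}$$

(b) If $s_3=3/2$, combine steps of several lengths. Let $M=\lfloor N^{1/100}\rfloor$ and $c_v=v^{-2}/\sum_{l=1}^Ml^{-1}$. For $2\le v\le M$, compute $\hat\varphi_3(-v)$ from (6) and Step 3. Use

$$P(t)\exp\bigg\{\sum_{v=1}^Mc_v\sum_{k=0}^{N-1}\operatorname{Log}\frac{\hat r(u_k,v)}{\prod_{l=0}^{v-1}\hat r(u_{k+l},1)}\bigg\}.\tag{7}$$

(c) If $s_3<3/2$, double the frequency recursively, using the corrected estimator $\tilde\psi$ of Section 4.2:

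$$\hat\varphi_1(2u)=\hat\varphi_1(u)^2\,\frac{\tilde\psi(2u,-u,-u)}{\tilde\psi(u,-u,0)\,\tilde\psi(u,0,-u)},\qquad u>\tfrac12.\tag{8}$$

*Step 3: Transfer to agent $j$.* If $j\ne1$ and $|t|>1$, divide the empirical characteristic function of $Y_j-Y_1$ at $t$ by $\hat\varphi_1(-t)$ to obtain $\hat\varphi_j(t)$.

*Step 4: Invert.* Clip $\hat\varphi_j$, set it to zero outside $[-T_j,T_j]$, and return its inverse Fourier transform.

### 4.2 Implementation Details

We define $\tilde\psi(t)$ for $t=(t_1,t_2,t_3)$ with sum zero, so that $m(t)=\min_a|t_a|$. A constant $Q\ge4$ will be chosen below. If $m(t)<Q$ or the sample has size one, set $\tilde\psi(t)=\hat\psi(t)$.

Otherwise put $L=\lfloor m(t)/Q\rfloor$ and

$$\mathcal D=\{(d_1,d_2,-d_1-d_2):d_1,d_2\in\{1,\dots,L\}\}.$$

For $d\in\mathcal D$, the statistic $\hat\psi(t+d)$ estimates $\psi(t)$ with multiplicative bias $R(d)=\psi(t+d)/\psi(t)$. Since $|d_a|\le2L\le m(t)/2$, the modulus of $R(d)$ lies between known positive constants that do not depend on $Q$.

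For each $a\in\{1,2,3\}$, label the other two agents $b,c$ so that $|t_b|\ge|t_c|$. Expanding each factor verifies that

$$R(d)=\psi(d)\prod_{a=1}^3\frac{\psi_{abc}(t_a+d_a,-t_a,-d_a)}{\psi_{abc}(t_a,-t_a,0)\;\psi_{abc}(d_a,0,-d_a)}.\tag{9}$$

Each of the ten frequency vectors $u$ on the right satisfies

$$m(u)\le2L\le m(t)/2.\tag{10}$$

Split the sample into two nearly equal halves. On the first half, estimate the ten factors recursively, which terminates by (10). Form the resulting estimate of $1/R(d)$ and clip it to obtain $G(d)$. With $\hat\psi$ computed on the second half, set

$$\tilde\psi(t)=\frac1{L^2}\sum_{d\in\mathcal D}G(d)\,\hat\psi(t+d).\tag{11}$$

### 4.3 Convergence Analysis

**Theorem 2 (Achievability).** For a sufficiently large constant $Q$, uniformly over $\mathcal F$ and $n\ge2$,

$$\mathbb E\|\hat f_j-f_j\|_2^2\lesssim T_j^{1-2s_j},\qquad\mathbb E\|\hat f_j-f_j\|_\infty\lesssim T_j^{1-s_j}.$$

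*Proof.*

**Step 1: Measuring relative error.** For an estimate $\hat z$ of $z\ne0$, define

$$\operatorname{dist}(\hat z,z)=\min(1,|\operatorname{Log}(\hat z/z)|),\qquad\operatorname{err}(\hat z)=\big(\mathbb E\operatorname{dist}(\hat z,z)^2\big)^{1/2}.$$

We use three elementary facts.

- We have $\operatorname{dist}(\hat z,z)\asymp\min(1,|\hat z/z-1|)$.
- The error of a product or quotient is at most the sum of the errors. No independence is needed.
- If $|z|$ is known up to a constant factor, the clipped estimate $\hat z'$ satisfies $|\hat z'/z-1|\lesssim\operatorname{dist}(\hat z,z)$.

**Step 2: Sampling noise.** Put $\eta(t)=\hat\psi(t)/\psi(t)-1$, using the unmodified empirical average. For distinct points $u$ in one translate of the lattice $\mathbb Z^K\cap\mathcal H$, and deterministic coefficients $\lambda_u$,

$$\mathbb E\Big|\sum_u\lambda_u\eta(u)\Big|^2\lesssim\frac1n\sum_u|\lambda_u|^2w(u)^2.\tag{12}$$

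Indeed, with $z_u=\lambda_u/\psi(u)$, the left side is at most

$$\frac1n\sum_{u,u'}z_u\bar z_{u'}\psi(u-u')\le\frac1n\sum_u|z_u|^2\sum_{k\in\mathbb Z^K\cap\mathcal H}|\psi(k)|.$$

The last sum is bounded because every $s_i>1$. Also, Hoeffding's inequality gives $\|\eta(t)\|_{L^6}\lesssim w(t)/\sqrt n$.

Each sample average in (5) has mean squared error $O(1/n)$, and both the true and modified denominators are bounded away from zero. Minkowski's inequality gives

$$\operatorname{err}(\hat\varphi_a(t))\lesssim n^{-1/2},\qquad|t|\le1.\tag{13}$$

The transfer to agent $j$ satisfies

$$\operatorname{err}(\hat\varphi_j(t))\lesssim\operatorname{err}(\hat\varphi_1(t))+\langle t\rangle^{s_1+s_j}/\sqrt n.\tag{14}$$

In Steps 3 to 6 we prove that

$$\operatorname{err}(\hat\varphi_1(t))^2\lesssim V(t)/n,\qquad t>1.\tag{15}$$

**Step 3: Unit steps.** For complex numbers $\eta_k\ne-1$,

$$\operatorname{dist}\Big(\prod_k(1+\eta_k),1\Big)\le\Big|\sum_k\eta_k\Big|+2\Big(\sum_k|\eta_k|^2\Big)^{1/2}.$$

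If $\sum|\eta_k|^2\ge1/4$, the right side is at least 1. This also covers a zero estimate that has been replaced. Otherwise, use $|\operatorname{Log}(1+\eta)-\eta|\le|\eta|^2$.

Apply this inequality and (12) separately to the empirical numerators and denominators in (6). Each product has $N$ factors with $w\lesssim t^{s_1+s_2}$. By (13), the low-frequency factors contribute $O(N/\sqrt n)$. Thus, for all exponents,

$$\operatorname{err}(P(t))^2\lesssim t^{2s_1+2s_2+1}/n.\tag{16}$$

This proves (15) when $s_3>3/2$.

**Step 4: The gain from bias correction.** Put $\sigma=s_1+s_2+s_3$ and $\rho(t)=w(t)/\langle m(t)\rangle\ge1$. We claim that, for suitable constants $Q$ and $A$,

$$\operatorname{err}(\tilde\psi(t))\le A\rho(t)/\sqrt n\tag{17}$$

for every triple $t$ and every sample size $n$. Implicit constants in this step do not depend on $Q$ or $A$.

We use induction on $\lfloor m(t)\rfloor$. For $n=1$ the claim holds if $A\ge1$. For $m(t)<Q$, it follows from (12) if $A$ is a large enough multiple of $Q$.

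Otherwise write $m=m(t)$, and note that $\langle2L\rangle/\langle m\rangle\le3/Q$. In (9) we have $|t_a|\le2|t_b|$. If $u$ is $(t_a+d_a,-t_a,-d_a)$ or $(t_a,-t_a,0)$, with coordinates assigned to agents $a,b,c$, then

$$\rho(u)\lesssim\langle t_a\rangle^{s_a}\langle t_b\rangle^{s_b}\langle2L\rangle^{s_c-1},\qquad\rho(t)\ge\langle t_a\rangle^{s_a}\langle t_b\rangle^{s_b}\langle m\rangle^{s_c-1}.$$

If $u$ is $d$ or $(d_a,0,-d_a)$, then $\rho(u)\le\langle2L\rangle^{\sigma-1}$, whereas $\rho(t)\ge\langle m\rangle^{\sigma-1}$. All ten vectors therefore satisfy $\rho(u)\lesssim Q^{1-s_1}\rho(t)$.

Each half of the sample has at least $n/3$ observations. By (10), the induction hypothesis and Step 1, the variables $\xi_d=G(d)R(d)$ satisfy

$$|\xi_d|\lesssim1,\qquad\|\xi_d-1\|_{L^2}\lesssim AQ^{1-s_1}\rho(t)/\sqrt n.$$

Now

$$\frac{\tilde\psi(t)}{\psi(t)}-1=\frac1{L^2}\sum_d(\xi_d-1)+\frac1{L^2}\sum_d\xi_d\,\eta(t+d).$$

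Condition on the first half and apply (12). The second term has $L^2$ norm $\lesssim w(t)/(L\sqrt n)\lesssim Q\rho(t)/\sqrt n$. Hence

$$\operatorname{err}(\tilde\psi(t))\le(C_1AQ^{1-s_1}+C_2Q)\,\rho(t)/\sqrt n.$$

Since $s_1>1$, we can choose $Q$ with $C_1Q^{1-s_1}\le1/2$. Then choose $A\ge2C_2Q$ large enough for the base cases. This proves (17).

**Step 5: Frequency doubling.** Each of the three vectors in (8) has $\rho\lesssim u^{\sigma-1}$. By (17),

$$\operatorname{err}(\hat\varphi_1(2u))\le2\operatorname{err}(\hat\varphi_1(u))+Cu^{\sigma-1}/\sqrt n.$$

Since $\sigma-1>2$, iterating down to (13) gives $\operatorname{err}(\hat\varphi_1(t))\lesssim t^{\sigma-1}/\sqrt n$. When $s_3<3/2$ we have $V(t)\asymp t^{2\sigma-2}$, so (15) follows.

**Step 6: The case $s_3=3/2$.** If $M=1$, then $N$ is bounded and (7) reduces to (6), so (16) suffices. Otherwise put

$$\tau=N^{s_1+s_2}/\sqrt n,\qquad\bar\tau=M^{3/2}\tau,\qquad E=\tau\sqrt{N/\log N}.$$

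We must show that the error of (7) is $O(E)$. We may assume $E\le1$. Then $\tau^2\le(\log N)/N$ and $n\ge N$.

For $0\le k<N+M$ and $0\le v\le M$, write $\eta_{k,v}=\eta(u_k+v,-u_k,-v)$. These variables have $L^6$ norm $O(\bar\tau)$. For $1\le v\le M$, put $z_v=\operatorname{Log}(\hat\varphi_3(-v)/\varphi_3(-v))$. Bounds (13), (14) and (16) give $\mathbb E\min(1,|z_v|)^2\lesssim M^7/n$.

Let $\mathcal G$ be the event that all $|\eta_{k,v}|$ and $|z_v|$ are at most $1/(10M)$. Markov's inequality gives

$$\mathbb P(\mathcal G^c)\lesssim NM^5\bar\tau^4+M^{10}/n\lesssim E^2.$$

On $\mathcal G$, we have $\hat r(u_k,v)=r(u_k,v)e^{\ell_{k,v}}$, where

$$\ell_{k,v}=\operatorname{Log}(1+\eta_{k,v})-\operatorname{Log}(1+\eta_{k,0})-z_v,\qquad|\ell_{k,v}|\le\frac1{2M}.$$

The true ratios telescope, so the logarithm in (7) equals $\ell_{k,v}-\sum_{l<v}\ell_{k+l,1}$. Since $\sum_vvc_v=1$, the subtracted terms cancel the unit-step errors of $P(t)$, except for at most $2M$ terms with coefficients in $[-1,1]$. Those terms and the error of $\hat\varphi_1(x)$ contribute $O(M\tau)=O(E)$.

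It remains to bound $\sum_vc_v\sum_{k<N}\ell_{k,v}$ in $L^2$ on $\mathcal G$. The terms $z_v$ contribute $O(NM^{7/2}/\sqrt n)=O(E)$. Expand the other logarithms as $\eta-\eta^2/2+O(|\eta|^3)$.

*Linear terms.* We have $\sum_vc_v^2v^3\lesssim1/\log N$ and $\sum_vc_v\lesssim1/\log N$. By (12), the linear terms contribute $O(E)$.

*Quadratic terms.* Fix $v\in\{0,\dots,M\}$. Write $\eta_{k,v}$ as the average of $n$ copies of the centered variable $X_k=e^{\mathrm ip_k\cdot Y}/\psi(p_k)-1$, where $p_k=(u_k+v,-u_k,-v)$. For $k,k'<N$, the decay of $\psi(p_k-p_{k'})$ and $\psi(2p_k)$ gives

$$|X_k|^2\lesssim n\bar\tau^2,\qquad|\mathbb EX_k\bar X_{k'}|\lesssim n\bar\tau^2\langle k-k'\rangle^{-2},\qquad|\mathbb EX_k^2|\lesssim n\bar\tau^2\langle k\rangle^{-2}.$$

Independence of the observations gives

$$\mathbb E\eta_{k,v}^2\bar\eta_{k',v}^2=\frac{\mathbb EX_k^2\bar X_{k'}^2}{n^3}+\frac{n-1}{n^3}\Big(\mathbb EX_k^2\,\mathbb E\bar X_{k'}^2+2(\mathbb EX_k\bar X_{k'})^2\Big).$$

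Summing over $k,k'$ yields $\mathbb E|\sum_k\eta_{k,v}^2|^2\lesssim\bar\tau^4(N^2/n+N)\lesssim N\bar\tau^4$. The quadratic terms contribute $O(\sqrt N\bar\tau^2)=O(E)$.

*Remainder.* The sixth-moment bound gives a contribution $O(N\bar\tau^3)=O(E)$.

This completes the proof of (15).

**Step 7: Fourier inversion.** Write $T=T_j$. After clipping, (13), (14) and (15) give, for $|t|\le T$,

$$\mathbb E|\hat\varphi_j(t)-\varphi_j(t)|^2\lesssim\frac{\langle t\rangle^{-2s_j}V(\langle t\rangle)+\langle t\rangle^{2s_1}}n\lesssim T^{-2s_j}.$$

For the last inequality, recall that $T^{2s_1+2s_j}\le n$ and $V(T)\lesssim n$. The first term in the numerator is $O(T^{-2s_j}V(T))$ if $\gamma>2s_j$, and is bounded otherwise.

For $|t|>T$, the error is $|\varphi_j(t)|\lesssim|t|^{-s_j}$. Integrating the squared error and applying Plancherel gives the first assertion. Integrating the absolute error and applying Fourier inversion gives the second. ∎

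## 5 Example Configurations

The table evaluates Corollary 1 for the signal density. The first row includes a Laplace signal with Laplace errors.

| $\alpha$ | $\beta$ | Known errors | Unknown errors | Estimator |
|---|---|---|---|---|
| $2$ | $2$ | $n^{-3/8}$ | $n^{-1/3}$ | (6) |
| $2$ | $9/4$ | $n^{-7/17}$ | $n^{-7/18}$ | (6) |
| $2$ | $3$ | $n^{-1/2}$ | $n^{-1/2}$ | (6) |
| $3/2$ | $3/2$ | $n^{-1/3}$ | $(n\log n)^{-2/7}$ | (7) |
| $5/4$ | $5/4$ | $n^{-3/10}$ | $n^{-3/11}$ | (8) |

In the last row, the unit-step bound (16) gives only $n^{-1/4}$. Near the optimal cutoff $T$, the value $\psi(2u,-u,-u)$ in (8) is smaller than the sampling noise by a factor of order $T$. The corrected average (11) recovers that factor.

## 6 Discussion

### 6.1 Theoretical Contributions

The cost of missing ground truth comes from a slowly varying phase distortion shared by all agents. Such a distortion leaves the distribution of every pairwise difference unchanged. Detecting it requires three agents, and the three smallest exponents determine how hard detection is. The transition at $s_3=3/2$ occurs where $\int_1^\infty v^{2-2s_3}\,dv$ starts to diverge, so that long frequency steps carry most of the information.

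### 6.2 Practical Implications

Phases should be learned from the roughest components and then transferred to smoother ones. When the signal is smoother than the errors, this means starting from the difference of the measurements. If all errors have exponent $\alpha>3/2$, Theorem 1 shows that any fixed number of further measurements leaves the rate unchanged.

### 6.3 Limitations and Extensions

1. **Decay conditions.** We do not treat exponents at most one, exponential decay, or characteristic functions with zeros.
2. **Adaptation.** The estimator uses the exponents and the constant $B$.
3. **Tails.** The lower bound uses densities with polynomial tails, so it does not cover subclasses with bounded support.
4. **Uniform loss.** The supremum-norm bound is proved sharp only when $T_j\asymp T_*$. The integrated squared risk is determined in every case.

## 7 Conclusion

We have determined the minimax integrated squared risk of Kotlarski deconvolution for all polynomial decay exponents greater than one and any number of agents. The lower bound comes from phase distortions. The matching estimator reconstructs the phases, correcting and combining many weak statistics when the distributions are rough. With two measurements, the rate for known errors is attainable precisely when the signal is at least half a derivative smoother than the errors.
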